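# Autonomous Neural Hybrid Equations: Universal Approximation on Unbounded Hybrid Time Domains

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ochoa and Sanfelice showed that neural hybrid equations approximate the solutions of Lipschitz hybrid systems on compact time domains, provided the nominal system dictates when to flow and when to jump. We remove the bound on the horizon, the Lipschitz hypothesis, and the external timing. For every hybrid inclusion in dimension $n\ge3$ satisfying the hybrid basic conditions, we construct an arbitrarily close hybrid equation, in the same dimension, whose maps and sets are given by networks of width $2n+2$. It reproduces every solution contained in a given compact set, with uniformly small error on the entire hybrid time domain. No stability, transversality, dwell time, or uniqueness is assumed, and the statement is false for $n\le2$. For ReLU networks with $N$ neurons and five latent states, we obtain the horizon-independent rate $O(N^{-2k/n})$ for locally Lipschitz maps of Sobolev smoothness $k$.**

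## I. Introduction

Hybrid inclusions model systems that combine flows, jumps, and uncertainty [1]. Guarantees for their neural approximation descend from results for differential equations, where one approximates the vector field and propagates the error over a bounded interval [3]. This approach was carried over to hybrid recurrent networks in [4] and to neural hybrid equations by Ochoa and Sanfelice [2]. Their main result [2, Thm. 3.10] treats Lipschitz flow and jump maps on a compact hybrid time domain. Its approximator flows and jumps when the nominal system does, and the approximation of the flow and jump sets is left open. Other recent work embeds hybrid systems with transversal guards and no consecutive jumps into continuous vector fields in dimension greater than $2n$ [5], or approximates piecewise-smooth vector fields on polyhedral partitions [6].

Error propagation gives bounds that grow exponentially with the horizon. The long-time guarantees that we know of concern systems without jumps. They rely on incremental stability [7], on structure such as the Morse–Smale property [8], or on state corrections and Floquet analysis of limit cycles [9].

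This paper shows that the approximation of solutions on unbounded hybrid time domains needs no such hypothesis. It makes three contributions:

1. We prove a universal approximation theorem that is uniform in hybrid time, covers set-valued dynamics, and uses networks for all four data of the system (Theorem 3.5).
2. We derive ReLU rates whose constants do not depend on the horizon (Theorem 4.2).
3. We show that neither the dimension restriction in Theorem 3.5 nor the finite window in its converse part can be removed (Section V).

Several ingredients have known origins. Perturbing the initial condition to obtain closeness for all time appears in the relaxation theorem of [10]. There the approximating system is an inclusion, whereas here all choices made during flows must be stored in the initial state. Our construction thickens a transition graph [11] into horseshoe dynamics, in the spirit of [12] and of the templates of [13]. Its robustness comes from an invariant family of curves, as for blenders [14]. The additional work is to keep the timing exact and to accommodate jumps at arbitrary instants.

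## II. Preliminaries

### A. Notation

We write $\mathbb B$ and $\mathbb B^\circ$ for the closed and open unit balls, and $|x|_K$ for the distance from $x$ to $K$, with $|x|_\varnothing=\infty$. The symbols $d_H$, $\operatorname{con}$, $\operatorname{gph}$, and $\operatorname{rge}$ denote Hausdorff distance, convex hull, graph, and range. We let $a_+:=\max\{a,0\}$. For a map $h$ and a set $Q$,
$$\|h\|_Q:=\sup_Q|h|+\operatorname{Lip}(h|_Q),$$
and we omit $Q$ when it is the whole domain. Smooth means $C^\infty$.

### B. Neural Networks

A network of depth $d$ is a composition of $d+1$ affine maps, with an activation $\sigma:\mathbb R\to\mathbb R$ applied componentwise between consecutive maps. The $d$ intermediate dimensions are its hidden widths, and their sum is its number of neurons. We consider two classes of activations.

**(A1)** $\sigma$ is Lipschitz and nonaffine, and is continuously differentiable at some point, with nonzero derivative there.

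**(A2)** $\sigma$ is Lipschitz and nonaffine, and is $C^1$ outside a set without accumulation points.

Condition (A1) is the one used in [2]. Condition (A2) implies (A1) and holds for ReLU, leaky ReLU, ELU, GELU, softplus, sigmoid, and tanh.

**Proposition 2.1** (Uniform Approximation)**.** *Let $Q\subset\mathbb R^n$ be a compact box.*

*(i) [15, Thm. 3.2] Under (A1), networks with hidden widths $2n+2$ are uniformly dense in $C(Q;\mathbb R^m)$ for $m\le n$.*

*(ii) [17, Thm. 2.1] Let $1\le q\le\infty$, $k>n/q$, and $h\in\mathcal W^{k,q}(Q)$. There are $c$ and $d$ such that, for all large $N$, some ReLU network of depth $d$ with at most $N$ neurons is uniformly within $cN^{-2k/n}$ of $h$ on $Q$.*

We also need (i) in the Lipschitz norm. The proof adapts the arguments of [15] and [16].

**Lemma 2.2** (Approximation in the Lipschitz Norm)**.** *Assume (A2). For each smooth $h:\mathbb R^n\to\mathbb R^n$, compact box $Q$, and $\nu>0$, there is a network $\hat h$ with hidden widths $2n+2$ such that $\|h-\hat h\|_Q\le\nu$.*

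*Proof.* Polynomials are dense in $C^1(Q)$, so let $h$ be polynomial. First allow neurons with the identity activation. We use $n$ of them to carry $x$ and $n$ to accumulate the output, which leaves two free neurons per layer. One of three cases occurs.

*Case 1: $\sigma$ is $C^1$ and not polynomial on an open interval $I$.* Consider the $C^1(Q)$-closed span of the functions $\sigma(a^\top x+b)$ with $a^\top Q+b\subset I$. By Riemann sums, it contains $\sigma_*(a^\top x+b)$ for small $a$, whenever $\sigma_*$ is a mollification of $\sigma$ that near $b$ uses only values on $I$. Difference quotients at $a=0$ show that it contains $x^\alpha\sigma_*^{(|\alpha|)}(b)$. No distributional derivative of $\sigma$ vanishes identically on $I$, so it contains every monomial. A finite linear combination can be computed one term per layer.

*Case 2: $\sigma$ is a polynomial of degree at least two on an open interval $I$.* Take $b\in I$ with $\sigma''(b)\ne0$. As $a\to0$,
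$$\frac{\sigma(b+a(p+x_i))-\sigma(b+a(p-x_i))-2a\sigma'(b)x_i}{2a^2\sigma''(b)}\to p\,x_i$$
locally in $C^1$. The two free neurons therefore build each monomial, one factor per layer.

In both cases, choose $b\in I$ with $\sigma'(b)\neq0$ and replace the identity neurons by $z\mapsto(\sigma(b+az)-\sigma(b))/(a\sigma'(b))$. These maps tend to the identity locally in $C^1$. All arguments of $\sigma$ remain in compact subsets of $I$, so the compositions converge in $C^1(Q)$.

*Case 3: $\sigma$ is piecewise affine.* An affine piece with nonzero slope implements the identity exactly on bounded sets. A kink implements $z_+$ on bounded sets, up to an affine term. Write each component of $h$ as a finite sum of ridge polynomials $p_i(a_i^\top x)$. Piecewise affine interpolants of the $p_i$ converge in the Lipschitz norm, and can be computed one kink per layer. ∎

## III. Approximation of Hybrid Inclusions via Autonomous Neural Hybrid Equations

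Consider the hybrid inclusion $\mathcal H=(C,F,D,G)$ on $\mathbb R^n$,
$$\mathcal H:\begin{cases}\dot x\in F(x)&x\in C\\ x^+\in G(x)&x\in D,\end{cases}\tag{1}$$
where $F$ and $G$ are taken to be empty outside $C$ and $D$, respectively.

**Assumption 3.1** (Hybrid Basic Conditions [1])**.** *The sets $C$ and $D$ are closed. The maps $F$ and $G$ are locally bounded, have closed graphs, and are nonempty on $C$ and $D$, respectively. The values of $F$ are convex.*

Solutions are understood as in [1]. A solution $\phi$ is defined on a hybrid time domain $\bigcup_jI^j\times\{j\}$ and starts in $C\cup D$. On each nondegenerate interval $I^j$, it is locally absolutely continuous, lies in $C$, and satisfies $\dot\phi\in F(\phi)$ almost everywhere. At each jump, $(\phi(t,j),\phi(t,j+1))\in\operatorname{gph}G$. The *length* of $\phi$ is the supremum of $t+j$ over its domain, and may be infinite.

### A. Autonomous Neural Hybrid Equations

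**Definition 3.2** (Autonomous Neural Hybrid Equation)**.** *A compact box $Q\subset\mathbb R^m$ and networks $\hat f,\hat g:\mathbb R^m\to\mathbb R^m$ and $\hat c,\hat d:\mathbb R^m\to\mathbb R$ define the system*
$$\hat{\mathcal H}:\begin{cases}\dot x=\hat f(x)&x\in\hat C:=\{x\in Q:\hat c(x)\le0\}\\ x^+=\hat g(x)&x\in\hat D:=\{x\in Q:\hat d(x)\le0\}.\end{cases}\tag{2}$$

This system receives no signal from $\mathcal H$. As usual, its solutions may either flow or jump where $\hat C$ and $\hat D$ overlap.

For Lipschitz maps $\hat f,\hat g$, an *$(\hat f,\hat g)$-arc* is a solution to $(\mathbb R^m,\hat f,\mathbb R^m,\hat g)$. There is exactly one such arc for each initial point and each hybrid time domain, and its values depend continuously on the initial point.

The next result is the core of the paper. It does not involve networks, and its proof is in the Appendix.

**Proposition 3.3** (Robust Tracking on Unbounded Domains)**.** *Let $n\ge3$, and let Assumption 3.1 hold with $C$ and $D$ compact. For each $\eta\in(0,1]$, there are $\lambda,\nu\in(0,\eta]$ and smooth compactly supported maps $f_0,g_0:\mathbb R^n\to\mathbb R^n$ with the following properties.*

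*(i) $|(x,f_0(x))|_{\operatorname{gph}F}\le\eta$ on $C+3\lambda\mathbb B$. If $G$ has convex values, then $|(x,g_0(x))|_{\operatorname{gph}G}\le\eta$ on $D$.*

*(ii) If $\|\hat f-f_0\|\le\nu$ and $\|\hat g-g_0\|\le\nu$, then for each solution $\phi$ to $\mathcal H$ there is an $(\hat f,\hat g)$-arc $\psi$ on $\operatorname{dom}\phi$ with $|\phi-\psi|\le\lambda$ everywhere.*

For the converse direction we use a standard robustness property; see [1, Ch. 6].

**Lemma 3.4** (Closeness on Finite Windows)**.** *Let Assumption 3.1 hold with $C$ and $D$ compact. For all $\varepsilon,\tau>0$ there is $\varepsilon'\in(0,\varepsilon]$ with the following property. If*
$$\operatorname{gph}(\hat f|_{\hat C})\subset\operatorname{gph}F+\varepsilon'\mathbb B,\qquad\operatorname{gph}(\hat g|_{\hat D})\subset\operatorname{gph}G+\varepsilon'\mathbb B,\tag{3}$$
*then each solution $\psi$ to $\hat{\mathcal H}$ with compact domain and length at most $\tau$ satisfies $d_H(\operatorname{gph}\psi,\operatorname{gph}\phi)\le\varepsilon$ for some solution $\phi$ to $\mathcal H$.*

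*Proof.* Otherwise, take counterexamples $\psi_i$ with $\varepsilon'\to0$. Along a subsequence, the number of jumps is constant and the endpoints of the flow intervals converge. Extend each flow piece by constants outside its interval. The pieces are uniformly bounded and uniformly Lipschitz, so they converge uniformly along a further subsequence. Hence the graphs converge to the graph of a hybrid arc $\phi$. By closedness, $\phi$ starts in $C\cup D$, flows in $C$, and jumps according to $G$. The convergence theorem for convex-valued inclusions [18, Sec. 1.4] gives $\dot\phi\in F(\phi)$. Thus $\phi$ is a solution, a contradiction. ∎

### B. Universal Approximation

**Theorem 3.5** (Universal Approximation on Unbounded Hybrid Time Domains)**.** *Let $n\ge3$, let $\mathcal H$ satisfy Assumption 3.1, and let the activations of the four networks satisfy (A2). For each compact $X\subset\mathbb R^n$ and all $\varepsilon,\tau>0$, there is an autonomous neural hybrid equation $\hat{\mathcal H}$ on $\mathbb R^n$, with all hidden widths equal to $2n+2$, such that:*

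*(a) For each solution $\phi$ to $\mathcal H$ with $\operatorname{rge}\phi\subset X$, of finite or infinite length, there is a solution $\psi$ to $\hat{\mathcal H}$ with*
$$\operatorname{dom}\psi=\operatorname{dom}\phi,\qquad|\phi(t,j)-\psi(t,j)|\le\varepsilon\quad\forall(t,j)\in\operatorname{dom}\phi.\tag{4}$$

*(b) The inclusions (3) hold with $\varepsilon$ in place of $\varepsilon'$, and $C\cap X\subset\hat C$. If $G$ has convex values, in particular if it is single-valued, then $D\cap X\subset\hat D$.*

*(c) Each solution $\psi$ to $\hat{\mathcal H}$ with compact domain and length at most $\tau$ satisfies $d_H(\operatorname{gph}\psi,\operatorname{gph}\phi)\le\varepsilon$ for some solution $\phi$ to $\mathcal H$.*

*Under (A1) alone, the same holds with (a) restricted to solutions of length at most $\tau$.*

*Proof.* We may assume $\varepsilon\le1\le\tau$. Replace $C$ and $D$ by their intersections with $X$, and restrict $F$ and $G$ accordingly. This keeps all solutions with range in $X$ and creates no new ones. Take $\varepsilon'$ from Lemma 3.4 and apply Proposition 3.3 with $\eta=\varepsilon'/7$. Let $Q$ be a box containing $(C\cup D\cup G(D))+\mathbb B$, and let $\Pi$ be the nearest-point projection onto $Q$.

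Under (A2), Lemma 2.2 gives networks with $\|\hat f-f_0\|_Q\le\nu$ and $\|\hat g-g_0\|_Q\le\nu$. The maps
$$\tilde f:=f_0+(\hat f-f_0)\circ\Pi,\qquad\tilde g:=g_0+(\hat g-g_0)\circ\Pi$$
satisfy the hypothesis of Proposition 3.3(ii). So every solution $\phi$ is within $\lambda$ of an $(\tilde f,\tilde g)$-arc $\psi$ with the same domain.

Under (A1), take networks with uniform error at most $\nu'\le\nu$ on $Q$, and define $\tilde f,\tilde g$ in the same way. Proposition 3.3(ii) gives an $(f_0,g_0)$-arc $\psi_0$ within $\lambda$ of $\phi$. Let $\psi$ be the $(\tilde f,\tilde g)$-arc with the same initial point and domain as $\psi_0$. If the length is at most $\tau$, Grönwall's inequality on successive flow intervals gives
$$|\psi-\psi_0|\le\tau(1+L)^\tau e^{L\tau}\nu',\tag{5}$$
where $L$ is a Lipschitz constant of $f_0$ and $g_0$; compare [2, Prop. 3.8]. Choose $\nu'$ so that this bound is at most $\lambda$.

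In either case $|\phi-\psi|\le2\lambda$. Hence $\psi$ stays in $Q$ and is an $(\hat f,\hat g)$-arc.

Let $\mu(x):=|(x,\hat g(x))|_{\operatorname{gph}G}$. By Proposition 2.1(i), choose $\hat c$ within $\lambda/2$ of $\min\{|x|_C,1\}-5\lambda/2$ on $Q$. Likewise choose $\hat d$ within $\eta$ of $\min\{\mu,1\}-5\eta$. Then
$$C+2\lambda\mathbb B\subset\hat C\subset C+3\lambda\mathbb B,\qquad Q\cap\{\mu\le4\eta\}\subset\hat D\subset\{\mu\le6\eta\}.$$
Together with Proposition 3.3(i), these inclusions give (3) and (b). Lemma 3.4 then gives (c).

The arc $\psi$ flows in $C+2\lambda\mathbb B\subset\hat C$. At each jump, its values before and after the jump are within $2\lambda$ of those of $\phi$. So $\mu\le4\lambda\le4\eta$ there, and the jump starts in $\hat D$. This proves (a) unless $\phi$ is a single point of $D\setminus C$. In that case, extend $\phi$ by one jump and truncate the resulting $\psi$. ∎

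For Lipschitz data, the same networks can also preserve the initial condition up to the horizon $\tau$.

**Corollary 3.6** (Lipschitz Data)**.** *In Theorem 3.5, suppose that $F=f$ and $G=g$ are Lipschitz relative to $C$ and $D$. Then $\hat{\mathcal H}$ can be chosen so that, in addition, one may take $\psi(0,0)=\phi(0,0)$ in (a) whenever $\phi$ has length at most $\tau$.*

*Proof.* Assume $\varepsilon\le1$, restrict the data to $X$, and take $\varepsilon'$ from Lemma 3.4. Extend $f,g$ to $L$-Lipschitz maps on $\mathbb R^n$, and put $\theta:=\varepsilon'/(2+2L)$. Apply Theorem 3.5 to $(C+\theta\mathbb B,f,D+\theta\mathbb B,g)$ on $X+\mathbb B$, with an accuracy $\varepsilon''\le\varepsilon'/2$. Then (a) and (3) hold for $\mathcal H$, and so do (b) and (c).

Moreover, $\hat C\supset C+\theta\mathbb B$ and $\hat D\supset D+\theta\mathbb B$. On these respective sets, $|\hat f-f|$ and $|\hat g-g|$ are at most $(1+L)\varepsilon''$. Consider the $(\hat f,\hat g)$-arc on $\operatorname{dom}\phi$ starting at $\phi(0,0)$. As long as its distance to $\phi$ is at most $\theta$, that distance obeys the bound (5) with $\nu'=(1+L)\varepsilon''$. For small $\varepsilon''$ this bound is less than $\theta$. The arc therefore stays within $\theta$ of $\phi$ and is a solution to $\hat{\mathcal H}$. ∎

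Taking $X$ to contain the reachable set up to time $\tau$ recovers [2, Thm. 3.10] for $n\ge3$, with the same activations and widths. Systems with $n\le2$ are covered after embedding them in $\mathbb R^3$. Parts (a) and (c) also answer, qualitatively, the question in [2, Sec. VI] about approximating $C$ and $D$, including at grazing and Zeno solutions. Since (c) places no restriction on the initial point, it applies to every window of length $\tau$ of every neural solution.

**Remark 3.7** (Interpretation)**.** *In (a), the point $\psi(0,0)$ is within $\varepsilon$ of $\phi(0,0)$ but depends on all of $\phi$. The theorem thus concerns the representation of a set of solutions, and does not assert that an unstable system can be forecast forever. Tracking alone can be achieved by equations unrelated to the target [19]. The content of the theorem is that (a) holds together with (b) and (c).*

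## IV. Horizon-Independent Rates Using ReLU Activation Functions

With five latent states, static approximation rates carry over to unbounded domains. The latent states generate small corrections by means of a network whose size does not depend on the accuracy. The clocked updates below follow an idea of [20], and the fixed-point argument is of the anti-integrable type of [21].

**Lemma 4.1** (Signal Generator)**.** *Let $\Omega>0$ and let $\mathcal A\subset\mathbb R^n$ be finite and nonempty. There are ReLU networks $Z_f,Z_g:\mathbb R^5\to\mathbb R^5$ and $B_f,B_g:\mathbb R^5\to\mathbb R^n$ with the following property. For all sequences $u_i\in\{-1,1\}^n$ and $a_j\in\mathcal A$, every hybrid time domain carries a $(Z_f,Z_g)$-arc $z$ in $[-1,1]^5$ such that*
$$B_f(z(t,j))=u_{\lfloor\Omega t/2\pi\rfloor}\,(\sin\Omega t)_+,\qquad B_g(z(t,j))=a_j.$$

*Proof.* Let $\operatorname{clip}(a,b):=\max\{-b_+,\min\{a,b_+\}\}$. Choose disjoint nondegenerate closed intervals $J_u\subset[0,1]$, one for each $u\in\{-1,1\}^n$. Take continuous piecewise affine maps $p_f,b_f$ such that $p_f$ maps each $J_u$ affinely onto $[-1,1]$ and $b_f=u$ on $J_u$. Similarly, choose disjoint intervals $J'_a\subset[0,1]$ for $a\in\mathcal A$, a map $p_g$ sending each of them affinely onto $[0,1]$, and a map $b_g$ equal to $a$ on $J'_a$.

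The flow dynamics are
$$\dot z_1=\Omega z_2,\quad\dot z_2=-\Omega z_1,\quad\dot z_3=\Omega\operatorname{clip}(z_4,-z_1),\quad\dot z_4=\Omega\operatorname{clip}(p_f(z_3),z_1),\quad\dot z_5=0.$$
At jumps, $z_5^+=p_g(z_5)$ and the other states are unchanged. The outputs are $B_f(z)=\operatorname{clip}(b_f(z_3),z_1)$, taken componentwise, and $B_g(z)=b_g(z_5)$. All these maps are ReLU networks.

Nested intervals give an initial value of $z_5$ whose $j$-th iterate lies in $J'_{a_j}$ for all $j$. Start $(z_1,z_2)$ at $(0,1)$, so that $z_1=\sin\Omega t$.

The function $I(a):=\int_0^\pi\operatorname{clip}(a,\sin s)\,ds$ is a homeomorphism from $[-1,1]$ onto $[-2,2]$. In the first half of each period, $z_3$ is constant and $z_4$ changes monotonically by $I(p_f(z_3))$. In the second half, $z_4$ is constant and $z_3$ changes monotonically by $I(z_4)$.

For $\alpha\in\prod_{i\ge0}J_{u_i}$, set $\beta_0:=0$ and $\beta_{i+1}:=I^{-1}(\alpha_{i+1}-\alpha_i)$. The map
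$$\alpha\mapsto\Big((p_f|_{J_{u_i}})^{-1}\big(I^{-1}(\beta_{i+1}-\beta_i)\big)\Big)_{i\ge0}$$
is a continuous self-map of this compact convex product. By the Schauder–Tychonoff theorem it has a fixed point. Starting from the corresponding $(\alpha_0,\beta_0)$, the pair $(z_3,z_4)$ equals $(\alpha_i,\beta_i)$ at the start of period $i$. This gives the stated outputs. ∎

**Theorem 4.2** (Rates on Unbounded Domains)**.** *Let $n\ge1$ and $\mathcal H=(C,f,D,g)$, with $C$ and $D$ closed. Suppose that $f,g:\mathbb R^n\to\mathbb R^n$ are locally Lipschitz and belong to $\mathcal W^{k,q}_{\rm loc}$, where $1\le q\le\infty$, $k\ge1$, and $k>n/q$. For each compact $X$, there are $c$ and $d$ such that, for all large $N$, some autonomous ReLU neural hybrid equation with state $(x,z)\in\mathbb R^n\times\mathbb R^5$, whose networks have depth $d$ and at most $N$ neurons, satisfies the following.*

*(a) For each solution $\phi$ with range in $X$, of any length, there is a neural solution $(\psi,z)$ with the same domain such that $\psi(0,0)=\phi(0,0)$ and*
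$$\sup_{\operatorname{dom}\phi}|\phi-\psi|\le cN^{-2k/n}.$$

*(b) On $Q$, the $x$-components of $\hat f(x,z)$ and $\hat g(x,z)$ are within $cN^{-2k/n}$ of $f(x)$ and $g(x)$. Moreover, $|x|_C\le cN^{-2/n}$ on $\hat C$ and $|x|_D\le cN^{-2/n}$ on $\hat D$.*

*Proof.* Let $Q_0\supset X+\mathbb B$ be a box and let $Q:=Q_0\times[-1,1]^5$. Let $L$ be a Lipschitz constant of $f$ and $g$ on $Q_0$ in the maximum norm $|\cdot|_\infty$. Proposition 2.1(ii) gives networks $\bar f,\bar g$ of fixed depth, with at most $N/2$ neurons and error at most $e=c_0N^{-2k/n}$ on $Q_0$.

Put $\Lambda:=3L+1$ and $\mathcal A:=\mathbb Z^n\cap[-\Lambda,\Lambda]^n$. Choose the period $P=2\pi/\Omega$ so that $(1+\pi)\Lambda P<1$. Couple the generator of Lemma 4.1, which does not depend on $N$, to
$$\dot x=\bar f(x)+\pi\Lambda e\,B_f(z),\qquad x^+=\bar g(x)+e\,B_g(z).$$

We choose the signals $u_i$ and $a_j$ recursively along $\operatorname{dom}\phi$. Lemma 4.1 then supplies an arc $z$ that generates them. Let $E:=\psi-\phi$, with $E(0,0)=0$. While $|E|_\infty\le3e$, both $|\bar f(\psi)-f(\phi)|_\infty$ and $|\bar g(\psi)-g(\phi)|_\infty$ are at most $\Lambda e$. This has three consequences.

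- Flows change $E$ by less than $e$ during one period.
- At each jump, rounding gives $a_j\in\mathcal A$ with $|E^+|_\infty\le e$.
- At the first hybrid time of period $i$, set the $l$-th entry of $u_i$ to $-1$ if $E_l\ge0$, and to $1$ otherwise. The correction integrates to $\Lambda eP\,u_i$ over the period. If no jump occurs, the net change of $E_l$ is therefore zero or has the sign of that entry. So $|E_l|$ ends no larger than the maximum of $e$ and its initial value.

By induction, $|E|_\infty\le2e$ at the start of every period and $|E|_\infty<3e$ throughout.

Finally, approximate the Lipschitz function $\min\{|x|_C,1\}$ on $Q_0$ by a network $\bar c$ with error at most $e'=O(N^{-2/n})$. Set $\hat c(x,z):=\bar c(x)-e'-3\sqrt n\,e$, and define $\hat d$ likewise. Then $(\psi,z)$ is a solution, and (b) holds for large $N$. ∎

For Lipschitz maps one may take $k=1$ and $q=\infty$. For $q=2$ and $k>n/2$, the squared error is $o(N^{-2})$, uniformly over solutions and hybrid time. The corresponding bound in [2, Thm. 4.2] is $O(1/N)$, holds in mean square on a compact horizon, and requires a bi-Lipschitz jump map. In exchange, we use latent states, a sufficiently large fixed depth, and Lipschitz continuity near $X$.

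The exponent itself comes from [17]; the new point is that it survives on unbounded domains. Fixing $z$ in (b) gives an ordinary network approximating $f$. Hence, for $q=\infty$, the rate for the maps in (b) is optimal up to logarithmic factors, by the lower bound in [22].

## V. Limits of Approximation

**Proposition 5.1** (Necessity of Three Dimensions)**.** *Theorem 3.5(a) fails for $n\in\{1,2\}$, for every Lipschitz activation, already for solutions of length $2$.*

*Proof.* Take $C=X=\mathbb B$, $F=\mathbb B$ on $C$, $D=\varnothing$, and $\varepsilon=1/10$. For $n=1$, solutions of a Lipschitz differential equation are monotone, so none approximates $|t-1|$ on $[0,2]$.

For $n=2$, suppose that $\psi_1$ and $\psi_2$ approximate $(t-1,0)$ and $(0,t-1)$ on $[0,2]$. By the Poincaré–Miranda theorem, $\psi_1(s)=\psi_2(t)$ for some $s,t$, which must lie in $[4/5,6/5]$. Uniqueness gives $\psi_1(s+1/2)=\psi_2(t+1/2)$. But the first coordinate is at least $1/5$ on the left and at most $1/10$ on the right. ∎

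The next proof counts sign patterns in the manner of [23].

**Proposition 5.2** (Necessity of a Finite Window)**.** *For each $n$, there is a hybrid equation with $C=\varnothing$, $D=X$ compact, and $g$ Lipschitz, such that no autonomous ReLU neural hybrid equation satisfies Theorem 3.5(a) and (c) with $\varepsilon=1/4$ for all $\tau$ simultaneously.*

*Proof.* Work on the first coordinate axis. Let $g$ map each interval $I_i:=[2i,2i+1]$, $i=0,1,2$, affinely onto $[0,5]$. Each sequence of these three symbols is the itinerary of exactly one point. For a nonempty closed set $Y$ of infinite binary sequences, let $D$ consist of the points whose itinerary is binary, or is the symbol $2$ followed by an element of $Y$. Then $D$ is compact and $g(D)\subset D$. Let $Y_m$ be the set of prefixes of $Y$ of length $m$.

Given $\hat{\mathcal H}$, let $\hat Y_m$ be the set of words $w\in\{0,1\}^m$ for which some solution, with $m$ jumps and no flow, has first coordinate successively within $1/4$ of $I_2,I_{w_1},\dots,I_{w_m}$. Property (a) gives $Y_m\subset\hat Y_m$. The intervals are at distance at least one from each other, so (c) gives the reverse inclusion.

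Fix the depths and widths of the networks, and regard the weights and the box $Q$ as parameters. Once the activation patterns are fixed, all quantities computed during $m$ jumps are polynomials of degree $O(m)$ in the parameters and the initial point. In total, $2^{O(m)}$ polynomials decide the conditions defining $\hat Y_m$. In a fixed number of variables, a cylindrical algebraic decomposition has a number of cells polynomial in the number and degrees of the polynomials [24, Ch. 11]. The set $\hat Y_m$ is constant on each induced cell of parameter space. So each architecture yields only $2^{O(m)}$ possible sets $\hat Y_m$.

Now enumerate the architectures. A nonempty set of words of length $m'$ has at least $2^{2^{m-m'}}-1$ extensions to length $m$ with exactly that set of prefixes. At stage $i$, take $m$ large and choose an extension that architecture $i$ cannot produce. These choices define a closed set $Y$ with the required property. ∎

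## VI. Conclusions

In dimension at least three, one autonomous neural hybrid equation, with data close to those of a given hybrid inclusion, reproduces all of its solutions in a compact set for all hybrid time. With five latent states, the static ReLU rates hold uniformly on unbounded domains. Two quantitative questions are not settled here. One is whether these rates are attainable without latent states. The other is to bound $\varepsilon'$ in Lemma 3.4, which would give rates for Theorem 3.5(c).

## Appendix: Proof of Proposition 3.3

We build a finite system of gates joined by thin tubes. A short curve in a gate contains a piece that enters each outgoing tube, and that piece is stretched to full size at the next gate. Choosing successive pieces steers the curve along any nominal solution.

### A. Inflated Data

Define
$$F_\delta(x):=\operatorname{con}F(x+\delta\mathbb B^\circ)+\delta\mathbb B^\circ,$$
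and define $G_\delta$ likewise. These maps have open graphs and convex values.

For small $\delta$, we have $\operatorname{gph}F_\delta\subset\operatorname{gph}F+\eta\mathbb B$. Indeed, the graphs are uniformly bounded. If $(x_i,y_i)\in\operatorname{gph}F_{1/i}$ converge to $(x,y)$, then $x\in C$. For each $\iota>0$, the set $F(x_i+i^{-1}\mathbb B)$ eventually lies in the convex set $F(x)+\iota\mathbb B$, so $y\in F(x)$. The same argument applies to $G$ if its values are convex. Fix such a $\delta\le\eta$.

Let $M\ge1$ bound $F$, and set
$$\Delta:=\delta/24,\qquad\lambda:=6\Delta,\qquad T:=\Delta/M,\qquad h:=T\delta/4\le\Delta/4.$$
Let $\Phi:=F_\delta$ on $C+3\lambda\mathbb B$ and $\Psi:=G_\delta$ on $D$, and let each map equal $\mathbb R^n$ elsewhere. Both have open graphs and nonempty convex values. Any selections $f_0$ of $\Phi$ and $g_0$ of $\Psi$ satisfy (i). We will use the following extension property.

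**(E)** Suppose that a smooth map, defined near a compact set $A$, is a selection of $\Phi$ on $A$. Then it agrees near $A$ with a smooth compactly supported selection of $\Phi$. The same holds for $\Psi$.

To see this, note that the map is a selection on a neighborhood of $A$. Combine it by a partition of unity with locally constant selections away from $A$, using zero outside a large ball.

### B. A Finite Graph

Choose a finite set $V$ with a point within $h$ of every point of $(C\cup D\cup G(D))+\delta\mathbb B$. We define two kinds of edges $(v,w)\in V^2$, allowing $v=w$.

- The pair $e=(v,w)$ is a *flow edge* if $p_e:=(w-v)/T$ satisfies $|p_e|\le2M$ and $p_e\in\Phi(x)$ on the segment $[v,w]$.
- The pair $q=(v,w)$ is a *jump edge* if some $(x,x')\in\operatorname{gph}G$ satisfies $|x-v|\le h$ and $|x'-w|\le h$.

Consider a nondegenerate flow piece $\phi$ of a solution. If its interval has a finite right endpoint $\bar t$, extend $\phi$ to $\bar t$ by continuity, and beyond $\bar t$ with a constant velocity in $F(\phi(\bar t))$.

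**Claim 1.** *Let $t$ belong to the original interval. If $v,w\in V$ satisfy $|v-\phi(t)|\le2h$ and $|w-\phi(t+T)|\le h$, then $(v,w)$ is a flow edge.*

*Proof.* The mean velocity on $[t,t+T]$ lies in $\operatorname{con}F(\phi(t)+\Delta\mathbb B)$. It differs from $(w-v)/T$ by at most $3h/T<\delta\le M$. Each $x\in[v,w]$ is within $2\Delta$ of $\phi(t)$, and $3\Delta<\delta$. Hence $(w-v)/T\in F_\delta(x)\subset\Phi(x)$. ∎

### C. Gates and Tubes

For each $v\in V$, choose $u_v\in\Phi(v)\setminus\{0\}$ and a linear isometry $W_v:\mathbb R^{n-1}\to u_v^\perp$ with $\det(u_v,W_v)>0$. Introduce the coordinates
$$P_v(s,\xi,y):=v+su_v+W_v(\xi,y),\qquad(s,\xi,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}.$$

For a flow edge $e=(v,w)$, call a smooth curve $c:[0,T]\to\mathbb R^n$ *allowed* if $c'(t)\in\Phi(c(t))$ and $|c(t)-v|<3\Delta$ for all $t$. This condition is $C^1$-open. Start with
$$c_e(t):=v+tp_e+\frac{b(mt)}m(u_v-p_e)+\frac{b(m(t-T))}m(u_w-p_e).$$
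Here $b$ is smooth and supported in $(-1,1)$, equals $t$ near zero, and satisfies $-\iota\le b'\le1$. For small $\iota$, the compact segment $p_e+[-\iota,1](u_v-p_e)$ lies in $\Phi(v)$, and hence in $\Phi(x)$ for $x$ near $v$. The same holds at $w$. So $c_e$ is allowed for large $m$.

Choose $\ell\in(0,T/6)$ such that $c_e(t)=v+tu_v$ on $[0,3\ell]$ and $c_e(t)=w+(t-T)u_w$ on $[T-3\ell,T]$, for every $e$. Require also that the segments $v+[-3\ell,3\ell]u_v$ are pairwise disjoint and lie in $v+\Delta\mathbb B^\circ$, with $u_v\in\Phi(x)$ along them. We now modify the curves three times, keeping them allowed.

*First modification.* We make $c_e([2\ell,T-2\ell])$ avoid the union $\Sigma$ of the shorter segments $v+[-\ell,\ell]u_v$, $v\in V$. Since $n\ge3$, the set $\Sigma-c_e([0,T])$ has measure zero. Take a small vector outside it, multiply it by a cutoff that is one on $[3\ell,T-3\ell]$ and zero outside $(2\ell,T-2\ell)$, and add the result to $c_e$. On the two transition intervals, the curve was already at positive distance from $\Sigma$.

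*Second modification.* For $r\in(0,\Delta/3)$, define the *gates*
$$U_v:=\{P_v(s,\xi,y):|s|<\ell,\ |\xi|<3r,\ |y|<3r\}.$$
Assign to the flow edges distinct numbers $\xi_e$ and distinct vectors $y_e\in\mathbb R^{n-2}$, all of norm less than $r/2$. Fix a cutoff $\chi$, independent of $r$, that equals one on $[0,2\ell]$ and zero on $[3\ell,\infty)$. Add to $c_e$ the term
$$\chi(t)W_v(\xi_e,0)+\chi(T-t)W_w(0,y_e),$$
which is $O(r)$ in $C^1$. Fix $r$ so small that the curves remain allowed and the following hold.

- The closed gates are disjoint, $U_v\subset v+\Delta\mathbb B$, and $u_v+(30r/\ell)\mathbb B\subset\Phi(x)$ on $U_v$.
- The piece $c_e([3\ell/2,T-3\ell/2])$ meets no closed gate. The remaining initial and final pieces meet only the closed gates at $v$ and at $w$, respectively.
- The straight pieces $c_e([\ell/2,2\ell])$ and $c_e([T-2\ell,T-\ell/2])$, taken over all $e$, are pairwise disjoint.

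*Third modification.* We use the relative form of Whitney's general position theorem; see [25, Ch. 2]. It states that if $n\ge3$, a smooth map from a compact one-dimensional manifold into $\mathbb R^n$ that is an embedding near a closed set is a $C^1$-limit of embeddings agreeing with it on that set. Thus a small change on $(3\ell/2,T-3\ell/2)$ makes the curves $c_e|_{[\ell/2,T-\ell/2]}$ embedded and pairwise disjoint. If the change is small enough, the incidences with the gates are preserved.

Next choose smooth linear maps $W_e(t):\mathbb R^{n-1}\to\mathbb R^n$ with $\det(c_e'(t),W_e(t))>0$, equal to $W_v$ for $t\le3\ell/2$ and to $W_w$ for $t\ge T-3\ell/2$. They exist because the normal bundle of an arc is trivial and $GL^+(n-1)$ is connected. Define the *tubes*
$$P_e(t,z):=c_e(t)+W_e(t)z,\qquad U_e:=\{P_e(t,z):\ell/2<t<T-\ell/2,\ |z|<2\rho\}.$$
Fix $\rho\le r/8$ so small that each $P_e$ is a chart for $U_e$, the tubes are disjoint, $U_e\subset v+3\Delta\mathbb B$, and $\partial_tP_e\in\Phi(P_e)$. For small $\rho$, a tube meets the gates only at its ends, where
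$$P_e(t,z)=\begin{cases}P_v(t,z+(\xi_e,0))&t<\ell\\P_w(t-T,z+(0,y_e))&t>T-\ell.\end{cases}\tag{6}$$

### D. The Flow Map

Set $\omega:=\rho/(2r)\le1/16$. Take a smooth nondecreasing $\alpha$ with $\alpha=\omega$ for $s\le-\ell/2$, $\alpha=1$ for $s\ge-\ell/4$, and $\alpha'\le5/\ell$. Let $\gamma:=1+\omega-\alpha$. In each dimension, let $\beta$ be a smooth map with $|\beta|\le3$ that equals the identity on $2\mathbb B$.

On each gate, define a vector field in coordinates by
$$\dot s=1,\qquad\dot\xi=r\alpha'(s)\,\beta\Big(\frac{\xi}{r\alpha(s)}\Big),\qquad\dot y=r\gamma'(s)\,\beta\Big(\frac y{r\gamma(s)}\Big).$$
It differs from $u_v$ by at most $30r/\ell$, so it is a selection of $\Phi$. On each tube, use the field $\partial_tP_e$. By (6), the definitions agree on overlaps.

Also define a smooth function $\Xi$ by $\Xi=\xi$ on gates and $\Xi(P_e(t,z))=z_1+\chi(t)\xi_e$ on tubes. Again, (6) shows that this is consistent.

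For $e=(v,w)$, $|\zeta|\le2r$, and $|y|\le\rho$, follow the trajectory that passes through $P_v(0,\xi_e+\omega\zeta,y)$ at time zero, over $t\in[-\ell/4,T+\ell/4]$. It travels through the tube with $z=(\omega\zeta,y)$. For $t>T-\ell$ it equals
$$P_w\big(t-T,\ \alpha(t-T)\zeta,\ \gamma(t-T)(y_e+y)\big).\tag{7}$$
The trajectory stays in $U_v\cup U_e\cup U_w\subset v+3\Delta\mathbb B$. For fixed $t$ and $y$, its position is affine in $\zeta$. So is the value of $\Xi$, with slope in $[\omega,1]$.

Let $A$ be the union of these trajectory pieces and of the sets $\{P_v(0,\xi,y):|\xi|\le r,\ |y|\le\rho\}$. This is a compact subset of the union of the gates and tubes. By (E), our vector field agrees near $A$ with a smooth compactly supported selection $f_0$ of $\Phi$.

### E. The Jump Map

Assign disjoint nondegenerate closed intervals $J_q\subset(0,\rho)$ to the jump edges. Let $\theta_q$ be smooth and $\rho$-periodic, and let it map $J_q$ affinely and increasingly onto $[-2r,2r]$. For $q=(v,w)$, put
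$$A_q:=\{x\in A:|x-v|\le7\Delta,\ \Xi(x)\in J_q+\rho\mathbb Z\}.$$
These sets are compact and disjoint. Near $A_q$, define
$$g_0(x):=P_w\big(0,\theta_q(\Xi(x)),0\big).\tag{8}$$
Since $7\Delta+h<\delta$ and $2r+h<\delta$, the definition of a jump edge gives $g_0(x)\in G_\delta(x)\subset\Psi(x)$ on $A_q$. Extend $g_0$ by (E). This proves (i).

### F. A Robust Family of Curves

We now choose $\kappa>0$ small, and then $\nu>0$ small relative to $\kappa$. In particular, $\kappa\le\min\{\ell/8,h/M\}$. Constants in $O(\cdot)$ depend only on the objects constructed above, and not on $\kappa$ or $\nu$.

Let $\hat f,\hat g$ be as in (ii), and let $S_0^t$ and $\hat S^t$ be the flows of $f_0$ and $\hat f$. Then
$$\|\hat S^t-S_0^t\|=O(\nu),\qquad0\le t\le2T.\tag{9}$$
The uniform part is Grönwall's inequality. For the Lipschitz part, write the equation for the difference of two trajectories under each flow. The coefficient matrices are averages of $Df_0$ and differ by $O(\nu)$. The term $\hat f-f_0$ contributes at most $\nu$ times the distance between the trajectories. A second application of Grönwall's inequality gives (9).

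We also use a consequence of the chain rule. If a smooth map $k$ has bounded first and second derivatives, and $\Gamma,R$ are curves with bounded Lipschitz constants, then
$$\|k\circ\Gamma-k\circ R\|=O(\|\Gamma-R\|).\tag{10}$$

A *strand at $v$* is a curve $\Gamma(\xi)=P_v(s(\xi),\xi,y(\xi))$, $|\xi|\le r$, such that
$$|s|\le\kappa,\qquad|y|\le\rho,\qquad\operatorname{Lip}(s,y)\le\kappa.$$
By reparametrization, a curve $\zeta\mapsto P_v(s(\zeta),\xi(\zeta),y(\zeta))$ on $[-2r,2r]$ contains a strand whenever
$$\|\xi-\mathrm{id}\|\le r/2,\qquad|s|\le\kappa,\qquad|y|\le\rho,\qquad\operatorname{Lip}(s,y)\le\kappa/2.\tag{11}$$

For a strand $\Gamma$ at $v$ and a flow edge $e=(v,w)$, define $T_\Gamma:=T-s(\xi_e)$ and
$$\Gamma_t(\zeta):=\hat S^t\big(\Gamma(\xi_e+\omega\zeta)\big),\qquad|\zeta|\le2r,\quad0\le t\le T_\Gamma.$$

**Claim 2.** *Each $\Gamma_t$ lies in $v+4\Delta\mathbb B$, and $\Gamma_{T_\Gamma}$ contains a strand at $w$.*

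*Proof.* The reference curve $R_t(\zeta):=S_0^t(P_v(0,\xi_e+\omega\zeta,y(0)))$ lies in $A\cap(v+3\Delta\mathbb B)$. By (9) and (10),
$$\|\Gamma_t-R_t\|=O(\kappa+\nu),\tag{12}$$
which proves the first assertion. By (7),
$$S_0^{T_\Gamma}\big(\Gamma(\xi_e+\omega\zeta)\big)=P_w\big(s(\xi_e+\omega\zeta)-s(\xi_e),\ \zeta,\ \omega(y_e+y(\xi_e+\omega\zeta))\big).$$
The first coordinate is bounded by $\kappa\rho\le\kappa/8$, and the last by $\omega r=\rho/2$. Their joint Lipschitz constant is at most $\omega\kappa\le\kappa/16$. By (9), the curve $\Gamma_{T_\Gamma}$ satisfies (11) when $\nu$ is small relative to $\kappa$. ∎

**Claim 3.** *Let $\Upsilon$ be a strand or one of the curves $\Gamma_t$. If $q=(v',w')$ is a jump edge and $\Upsilon$ lies in $v'+6\Delta\mathbb B$, then $\hat g\circ\Upsilon$ contains a strand at $w'$.*

*Proof.* For $\Upsilon=\Gamma_t$, take $R=R_t$. For a strand at $v$, take $R(\xi)=P_v(0,\xi,y(0))$. In both cases $\|\Upsilon-R\|=O(\kappa+\nu)$, so $R$ lies in $A\cap(v'+7\Delta\mathbb B)$.

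The function $\Xi\circ R$ is affine with slope in $[\omega,1]$, and its range has length at least $2\rho$. That range contains $J_q+i\rho$ for some integer $i$. Restrict both curves to the corresponding parameter interval, and reparametrize affinely by $\zeta=\theta_q(\Xi(R))\in[-2r,2r]$. The scale factor is bounded above and below independently of $\kappa$ and $\nu$.

Now $R$ lies in $A_q$ and $g_0(R(\zeta))=P_{w'}(0,\zeta,0)$. For small $\kappa$ and $\nu$, the curve $\Upsilon$ lies where (8) holds. Hence the $s$- and $y$-coordinates of $g_0\circ\Upsilon$ vanish identically. By (10), its $\xi$-coordinate satisfies $\|\xi-\mathrm{id}\|=O(\kappa+\nu)$. Replacing $g_0$ by $\hat g$ changes the curve by $O(\nu)$ in $\|\cdot\|$. So (11) holds. ∎

### G. Tracking a Solution

Fix a solution $\phi$, and let $\psi_x$ be the $(\hat f,\hat g)$-arc on $\operatorname{dom}\phi$ starting at $x$. We construct increasing hybrid times $(t_i,j_i)$, vertices $v_i$, and nested nonempty compact sets $K_i$ such that:

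1. $|v_i-\phi(t_i,j_i)|\le2h$;
2. $\{\psi_x(t_i,j_i):x\in K_i\}$ is a strand at $v_i$;
3. $|\psi_x-\phi|\le\lambda$ up to $(t_i,j_i)$, for all $x\in K_i$.

Start at $(0,0)$, with $v_0$ within $h$ of $\phi(0,0)$ and with any strand $K_0$ at $v_0$. At stage $i$, let $\Gamma$ be the strand in property 2. It lies within $\Delta+2h$ of $\phi(t_i,j_i)$.

Suppose that $\phi$ continues to flow after $t_i$. Choose $w\in V$ within $h$ of the value at $t_i+T$ of the extended flow piece. By Claim 1, $(v_i,w)$ is a flow edge. Keep only those $x\in K_i$ with $\psi_x(t_i,j_i)\in\operatorname{rge}\Gamma_0$, where $\Gamma_t$ is defined by this edge. By Claim 2, whenever $0\le t\le T_\Gamma$ and $t_i+t\in I^{j_i}$,
$$|\Gamma_t(\zeta)-\phi(t_i+t,j_i)|\le4\Delta+2h+M(T+\kappa)\le5\Delta+3h\le\lambda-h.\tag{13}$$
If $t_i+T_\Gamma\in I^{j_i}$, take $(t_i+T_\Gamma,j_i)$ as the next time and $w$ as the next vertex. Keep the points that are mapped into the strand given by Claim 2. Property 1 holds because $h+M\kappa\le2h$. Each new vertex is chosen from the actual arrival time, which is why timing errors do not accumulate.

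In the remaining cases, the interval $I^{j_i}$ ends before this step is completed, or ends at $t_i$. If the domain ends there, every retained point gives an arc within $\lambda$ of $\phi$, and we are done.

Otherwise $\phi$ jumps there. Choose $v',w'\in V$ within $h$ of its values before and after the jump, so that $(v',w')$ is a jump edge. The current curve is either $\Gamma$ or some $\Gamma_t$. By (13), or by the bound on $\Gamma$ above, it lies in $v'+6\Delta\mathbb B$. Claim 3 gives a strand at $w'$ after the jump, and this strand is within $\Delta+h\le\lambda$ of $\phi$. Take the time just after the jump as the next time and $w'$ as the next vertex. Keep the points that are mapped into the new strand.

All retained sets are compact, because $\psi_x(t,j)$ is continuous in $x$. Each stage increases $t+j$ by at least $\min\{T/2,1\}$. If the construction does not terminate, the times $(t_i,j_i)$ therefore exhaust $\operatorname{dom}\phi$. Any $x\in\bigcap_iK_i$ then satisfies $|\psi_x-\phi|\le\lambda$ everywhere. This proves (ii). ∎

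## References

[1] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[2] D. E. Ochoa and R. G. Sanfelice, "Neural hybrid equations: Models, basic properties, and approximation results."

[3] K. Funahashi and Y. Nakamura, "Approximation of dynamical systems by continuous time recurrent neural networks," *Neural Networks*, vol. 6, 1993.

[4] R. G. Sanfelice, "HyRNN: Hybrid recurrent neural networks for approximating hybrid dynamical systems," in *Proc. AAAI*, 2026.

[5] S. Teng, H. Liu, and K. Sreenath, "Embedding hybrid systems into continuous latent vector fields," arXiv:2606.10596, 2026.

[6] D. Murari, E. Jansson, C. Budd, and C.-B. Schönlieb, "Learning piecewise-smooth dynamical systems," arXiv:2608.19785, 2026.

[7] J. Hanson and M. Raginsky, "Universal simulation of stable dynamical systems by recurrent neural nets," in *Proc. L4DC*, 2020.

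[8] Á. Ságodi and I. M. Park, "Universal approximation theorems for dynamical systems with infinite-time horizon guarantees," preprint, 2026.

[9] Z. Li and N. M. Matzakos, "Long-time trajectory approximation via SA-NODEs: Model predictive and Floquet strategies," arXiv:2608.10738, 2026.

[10] B. Ingalls, E. D. Sontag, and Y. Wang, "An infinite-time relaxation theorem for differential inclusions," *Proc. Amer. Math. Soc.*, vol. 131, pp. 487–499, 2003.

[11] G. Osipenko, *Dynamical Systems, Graphs, and Algorithms*. Springer, 2007.

[12] M. Shub, "Structurally stable diffeomorphisms are dense," *Bull. Amer. Math. Soc.*, vol. 78, 1972.

[13] J. S. Birman and R. F. Williams, "Knotted periodic orbits in dynamical systems II: Knot holders for fibered knots," *Contemp. Math.*, vol. 20, 1983.

[14] C. Bonatti and L. J. Díaz, "Persistent nonhyperbolic transitive diffeomorphisms," *Ann. of Math.*, vol. 143, 1996.

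[15] P. Kidger and T. Lyons, "Universal approximation with deep narrow networks," in *Proc. COLT*, 2020.

[16] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numer.*, vol. 8, 1999.

[17] Y. Yang, "On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks," arXiv:2409.00901, 2024.

[18] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[19] O. Bournez and A. Pouly, "A universal ordinary differential equation," *Log. Methods Comput. Sci.*, vol. 16, 2020.

[20] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

[21] S. Aubry and G. Abramovici, "Chaotic trajectories in the standard map. The concept of anti-integrability," *Physica D*, vol. 43, 1990.

[22] J. W. Siegel, "Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces," *J. Mach. Learn. Res.*, vol. 24, 2023.

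[23] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

[24] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[25] M. W. Hirsch, *Differential Topology*. Springer, 1976.
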